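# Minimax Regret for Learning the Kalman Predictor in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret for predicting the outputs of an unknown, stable, partially observed linear system whose state and output dimensions may both be infinite. The answer is an explicit functional of the spectrum of the innovation covariance. It is sharp for every trace-class covariance and every horizon, up to constants that depend only on the stability parameters. One polynomial-time predictor attains it without knowing the covariance. For eigenvalues $j^{-\alpha}$, the regret has order $T^{1/(\alpha+1)}$ when $\alpha$ exceeds the golden ratio and $T^{2-\alpha}$ when $\alpha$ is below it, whereas first-order ridge autoregression incurs order at least $T^{1/\alpha}$. For isotropic noise in $\mathbb R^d$, the regret has order $d\min\{T,d\}\log^2(e+T/d)$.

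## 1 INTRODUCTION

The Kalman filter gives the best prediction of the next output of a known linear Gaussian system. When the system is unknown, the predictions must be learned from the same trajectory on which they are evaluated. The cost of learning is the regret: the cumulative squared error in excess of the Kalman predictor's. Outputs are often curves, images or spatial fields, so one would like to know this cost without any reference to dimension.

The problem has mainly been studied in finite dimensions. Kozdoba et al. (2019) used the exponential forgetting of the filter to reduce it to autoregression. Tsiamis and Pappas (2020) and Ghai et al. (2020) proved polylogarithmic regret for regularized least squares, even for marginally stable systems. Their bounds depend on the dimensions and say nothing about infinite-dimensional outputs. Goldenshluger and Zeevi (2001) allowed infinite order, but for scalar series. For the related problem of partially observed control, Tsiamis et al. (2023) note that even the right notion of dimension is unknown.

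In infinite dimensions, functional time series are commonly predicted through principal components (Bosq, 2000; Aue et al., 2015). Minimax rates for operator regression are known for independent data under Hilbert–Schmidt-type conditions (Caponnetto and De Vito, 2007; Crambes and Mas, 2013). In that setting, Jin et al. (2023) showed the value of regularizing different output directions differently, in a known basis. Perdomo et al. (2021) obtained dimension-free regret for fully observed control, with bounds involving the Hilbert–Schmidt norm of the dynamics. Such conditions fail for systems as simple as a damped translation. Talwai et al. (2022) replaced them by an operator-norm bound on the target, with trace-class noise, and obtained operator-norm rates for ridge regression on independent data. To our knowledge, the minimax regret of Kalman prediction with infinite-dimensional outputs has not been determined.

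In this paper we determine it for every noise spectrum, assuming only that the impulse responses of the system and of its predictor decay geometrically in operator norm. The main difficulty is that each output direction needs its own amount of regularization, set by a noise covariance that the learner does not know. We address this by splitting the regression into spectral blocks and clipping the singular values of each block. The matching lower bound holds even for learners that know the covariance.

## 2 MODEL AND PRELIMINARIES

### 2.1 Problem Statement

Let the states and outputs lie in separable real Hilbert spaces $\mathcal X$ and $\mathcal Y$. We describe the system in the innovation form of its steady-state Kalman filter:
$$
\hat x_1=0,\qquad \hat x_{t+1}=A\hat x_t+Le_t,\qquad y_t=C\hat x_t+e_t .
$$
Here $A,C,L$ are bounded operators, and the innovations $e_t$ are independent with law $N(0,\Sigma)$. The Kalman prediction is $m_t=C\hat x_t=\mathbb E[y_t\mid y_1,\dots,y_{t-1}]$.

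Put $H_0=I$ and, for $k\ge1$,
$$
H_k=CA^{k-1}L,\qquad G_k=C(A-LC)^{k-1}L .
$$
With the convention $y_t=e_t=0$ for $t\le0$, we have
$$
y_t=\sum_{k\ge0}H_ke_{t-k},\qquad m_t=\sum_{k\ge1}G_ky_{t-k}.
$$
Every finite sequence of bounded operators $G_k$ arises in this way, by taking the state to be a list of recent outputs.

**Definition 2.1.** A learner chooses $\hat y_t$ from $y_1,\dots,y_{t-1}$, possibly at random. Its regret is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\|y_t-\hat y_t\|^2-\|y_t-m_t\|^2\big)=\mathbb E\sum_{t=1}^T\|\hat y_t-m_t\|^2 .
$$

**Remark (Proofs).** Proofs omitted from the main text are given in Appendices A–D.

**Remark (Notation).** For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the semidefinite order. A scalar added to an operator means that multiple of the identity. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $\kappa,\rho$ of Section 2.4.

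### 2.2 Mathematical Preliminaries

Call $f:(0,\infty)\to[0,\infty)$ *quasi-concave* if $f(s)$ is nondecreasing and $f(s)/s$ is nonincreasing. For such $f$, write
$$
f^+(s)=\int_0^s f(u)\,\frac{du}{u}.
$$
When finite, $f^+$ is again quasi-concave, and $f\le f^+$. For $a>0$ and $0<\vartheta<1$, splitting the integral at the points $\vartheta^ks$ gives
$$
\sum_{k\ge0}f(a\vartheta^ks)\asymp f^+(s), \tag{1}
$$
with constants depending only on $a$ and $\vartheta$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, padded with zeros if there are finitely many. Let $u_j$ be orthonormal eigenvectors for the positive ones, and write $e_{t,j}=\langle e_t,u_j\rangle$. Coordinates of other vectors are denoted in the same way.

**Definition 2.2.** Define
$$
\psi_i(s)=\max_{j\ge i}\min\{s\sigma_j,\ j\sigma_i\},\qquad \Psi(s)=\sum_{i\ge1}\psi_i(s),
$$
$$
\mathfrak R_T(\Sigma)=(\Psi^+)^+(T)=\int_0^T\frac{\Psi(s)}{s}\,\log\frac Ts\;ds .
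$$

The functions $\psi_i$ and $\Psi$ are quasi-concave. They satisfy $\psi_{i+1}\le\psi_i$ and
$$
\sum_i\sigma_i\min\{s,i\}\le\Psi(s)\le s\operatorname{tr}\Sigma . \tag{2}
$$

To interpret $\psi_i$, consider output direction $i$ over $s$ rounds. Estimating its dependence on $j$ input directions costs about $j\sigma_i$. Ignoring a dependence on the $j$th input direction costs about $s\sigma_j$. The restriction $j\ge i$ appears because a contraction needs about $i$ input directions to drive $i$ output directions at full strength.

### 2.3 Clipped Autoregression

For a finite-rank operator $X$, let $\operatorname{clip}_r(X)$ replace each singular value $s$ by $\min\{s,r\}$. The useful property of this operation is that noise of low rank does limited damage, however large it is.

**Lemma 1.** Let $M,W_1,W_2:\mathbb R^n\to\mathcal Y$ be linear, with $\|M\|\le r$ and $\operatorname{rank}W_1\le q$. Then
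$$
\|\operatorname{clip}_r(M+W_1+W_2)-M\|_{\rm HS}^2\le16qr^2+2\|W_2\|_{\rm HS}^2 .
$$

Our learner has two parameters, $\rho\in(0,1)$ and $R>0$. It uses the discounted history
$$
\phi_t=(\rho^{k/2}y_{t-1-k})_{k\ge0}\in\ell^2(\mathcal Y).
$$
It predicts $0$ in rounds 1 and 2. For each $n=1,2,4,\dots$, define the windows $I_p=\{(p-1)n+1,\dots,pn\}$ and the operators $V_p=\sum_{t\in I_p}\phi_t\otimes\phi_t$, for $p=1,\dots,4$. Let $\Phi$ and $Y$ be the operators on $\mathbb R^n$ whose columns are $\phi_t$ and $y_t$, respectively, for $t\in I_2$. At time $2n$, the learner takes three steps.

1. **Form blocks.** For $b\in\mathbb Z$, let $\Pi_b$ be the spectral projector of $V_1$ for $(2^b,\infty)$. Let $P_b$ be the orthogonal projector in $\mathbb R^n$ onto the range of $\Phi^*\Pi_b$, and put $Q_b=P_b-P_{b+1}$. The projectors $Q_b$ are mutually orthogonal, so at most $n$ of them are nonzero.
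2. **Denoise.** With $r_b=R\|\Phi Q_b\|$, set $\tilde Y=\sum_b\operatorname{clip}_{r_b}(YQ_b)$.
3. **Fit.** Let $\hat{\mathbf G}$ minimize $\|\tilde Y-\mathbf G'\Phi\|_{\rm HS}$ over $\|\mathbf G'\|\le R$. Predict $\hat y_t=\hat{\mathbf G}\phi_t$ for $t\in I_3\cup I_4$.

We take the unique minimizer that maps the range of $\Phi$ into the range of $Y$ and vanishes on the orthogonal complement of the range of $\Phi$. Step 3 is then a convex program over matrices of size at most $n\times n$. The whole procedure runs in polynomial time given the inner products $\langle y_s,y_t\rangle$.

### 2.4 Assumptions

Fix $\kappa\ge1$ and $0<\rho<1$.

**Assumption 1.** The covariance $\Sigma$ is nonzero and trace class.

**Assumption 2.** The system is stable: $\|H_k\|\le\kappa\rho^k$ for all $k\ge1$.

**Assumption 3.** The Kalman predictor is stable: $\|G_k\|\le\kappa\rho^k$ for all $k\ge1$.

Let $\mathcal M(\Sigma)$ be the class of all systems, with any state space, that have innovation covariance $\Sigma$ and satisfy Assumptions 2 and 3. From now on, $R=\kappa/(1-\sqrt\rho)$.

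#### 2.4.1 Discussion of the Assumptions

Assumption 1 says that the outputs have finite variance. We impose no decay rate, eigenvalue gap, or alignment between $\Sigma$ and the dynamics. Assumptions 2 and 3 turn the problem into regression with a bounded operator.

**Lemma 2.** Let $\epsilon_t=(\rho^{k/2}e_{t-1-k})_{k\ge0}$. There are operators $\mathbf G$ and $\mathbf H$, each of norm at most $R$, such that $m_t=\mathbf G\phi_t$ and $\phi_t=\mathbf H\epsilon_t$ for all $t$.

The finite-dimensional results of Tsiamis and Pappas (2020) and Ghai et al. (2020) allow marginal stability in place of Assumption 2. No dimension-free result can do so.

**Lemma 3.** Suppose $\dim\mathcal Y=\infty$ and $\Sigma$ has rank one. For every learner and every $T$, there is a system with $A=L$ an isometry and $C=I$ on which $\mathrm{Reg}_T\ge(T-1)\sigma_1$.

#### 2.4.2 Example: A Transported Random Field

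Let $U$ be a translation on $L^2$ of the $D$-dimensional torus, and let $0<a<1$. Consider
$$
x_{t+1}=aUx_t+w_t,\qquad y_t=x_t+v_t .
$$
The noises $w_t$ and $v_t$ are independent Gaussian fields with translation-invariant covariances $qW$ and $W$, where $q>0$. Let $p>0$ solve $p=a^2p/(1+p)+q$, and take $x_1\sim N(0,pW)$. Then
$$
\Sigma=(1+p)W,\qquad H_k=\frac{p}{1+p}(aU)^k,\qquad G_k=p\Big(\frac{aU}{1+p}\Big)^k .
$$
Our assumptions hold with $\kappa=1$ and $\rho=a$, although no $G_k$ is compact. For a Matérn covariance of smoothness $s$, the eigenvalues $\sigma_j$ have order $j^{-(1+2s/D)}$.

## 3 TECHNICAL CONTRIBUTIONS

**Theorem 4.** For every $\Sigma$ satisfying Assumption 1 and every $T\ge2$,
$$
\inf_{\text{learners}}\ \sup_{\mathcal M(\Sigma)}\ \mathrm{Reg}_T\ \asymp\ \mathfrak R_T(\Sigma),
$$
with constants depending only on $\kappa$ and $\rho$. The lower bound applies to learners that know $\Sigma$. The upper bound is attained by the learner of Section 2.3, which uses neither $\Sigma$ nor $T$.

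Dominated convergence gives $\Psi(s)/s\to0$ as $s\to\infty$, so the minimax regret is always sublinear. For common spectra it is as follows.

**Corollary 4.1.** Let $\varphi=(1+\sqrt5)/2$. The minimax regret has the order shown below. The constants may also depend on the decay parameters, but not on $d$.

| Spectrum | Minimax regret |
|---|---|
| $\sigma_j=j^{-\alpha}$, $1<\alpha<\varphi$ | $T^{2-\alpha}$ |
| $\sigma_j=j^{-\varphi}$ | $T^{2-\varphi}\log T$ |
| $\sigma_j=j^{-\alpha}$, $\alpha>\varphi$ | $T^{1/(\alpha+1)}$ |
| $\sigma_j=e^{-aj}$, $a>0$ | $\log^3T$ |
| $\Sigma=I_d$ | $d\min\{T,d\}\log^2(e+T/d)$ |

Above the golden ratio, a few leading output directions account for the regret. Below it, the regret is spread over about $T$ directions. Both regimes occur for the spectra of Section 2.4.2: with $s=1/2$, the minimax regret has order $T^{1/3}$ on the circle and $T^{1/2}$ on the two-dimensional torus.

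A single ridge penalty does not attain the polynomial rates, even if the learner is told that one lag suffices.

**Proposition 5.** Let $\sigma_j=j^{-\alpha}$ with $\alpha>1$. For $n\ge1$ and deterministic $\lambda>0$, let $\hat G$ minimize
$$
\sum_{t=1}^n\|y_{t+1}-Gy_t\|^2+\lambda\|G\|_{\rm HS}^2 .
$$
For at least one of the two systems $y_t=G_1y_{t-1}+e_t$ with $G_1\in\{0,(\rho/2)I\}$,
$$
\mathbb E\|(\hat G-G_1)\Sigma^{1/2}\|_{\rm HS}^2\ge c(\alpha,\rho)\,n^{1/\alpha-1}.
$$

If $\hat G$ is used in a round $t\ge n+3$, then it is independent of $e_{t-1}$, so the left side is at most the excess loss in that round. Hence every deterministic schedule of such fits has regret of order at least $T^{1/\alpha}$ on one of the two systems. This exponent exceeds the minimax exponent for every $\alpha>1$.

### 3.1 Proof of Theorem 4

For the upper bound, we fix an epoch $n$, reduce its regret to the denoising error $\|\tilde Y-\mathbf G\Phi\|_{\rm HS}^2$, and then bound that error. For the lower bound, we use two families of systems.

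#### 3.1.1 Comparing the Covariances

Let $\Lambda=\operatorname{diag}(\rho^k\Sigma)_{k\ge0}$ and $\bar V=n\mathbf H\Lambda\mathbf H^*$.

**Lemma 6.** There is a deterministic $\nu\asymp\Psi(n)/n$ such that the event
$$
\mathcal E=\Big\{\tfrac12\bar V-\nu\preceq V_p\preceq2\bar V+\nu\ \text{ for }p=1,\dots,4\Big\}
$$
satisfies $\mathbb P(\mathcal E^c)\lesssim n^{-2}$.

On $\mathcal E$, any two windows satisfy
$$
V_p\preceq4V_{p'}+5\nu . \tag{3}
$$
Since $V_p$ has rank at most $n$, the operator $V_p-4V_2$ has at most $n$ positive eigenvalues. By (3), each is at most $5\nu$.

Put $\Delta=\hat{\mathbf G}-\mathbf G$, so that $\|\Delta\|\le2R$. Step 3 projects $\tilde Y$ onto a closed convex set containing $\mathbf G\Phi$, so $\|\Delta\Phi\|_{\rm HS}\le\|\tilde Y-\mathbf G\Phi\|_{\rm HS}$. Therefore, on $\mathcal E$ and for $p=3,4$,
$$
\sum_{t\in I_p}\|\hat y_t-m_t\|^2=\operatorname{tr}(\Delta V_p\Delta^*)\le4\|\tilde Y-\mathbf G\Phi\|_{\rm HS}^2+20R^2n\nu . \tag{4}
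$$
This argument needs no independence between windows.

#### 3.1.2 Bounding the Denoising Error

**Theorem 7.** We have $\mathbb E\big[\mathbf 1_{\mathcal E}\|\tilde Y-\mathbf G\Phi\|_{\rm HS}^2\big]\lesssim\Psi^+(n)$.

By (4), the expected loss of the epoch on $\mathcal E$ is then $\lesssim\Psi^+(n)$. Off $\mathcal E$, we use $\|\hat y_t-m_t\|\le2R\|\phi_t\|$ and $\mathbb E\|\phi_t\|^4\lesssim(\operatorname{tr}\Sigma)^2$. Cauchy–Schwarz bounds this contribution by a constant times
$$
n\operatorname{tr}\Sigma\cdot\mathbb P(\mathcal E^c)^{1/2}\lesssim\operatorname{tr}\Sigma=\Psi(1).
$$
The first two rounds also cost $\lesssim\Psi(1)$, and completing the last epoch can only increase the regret. Summing over dyadic $n\le T$ and applying (1) to $\Psi^+$ gives $\mathrm{Reg}_T\lesssim\mathfrak R_T(\Sigma)$.

#### 3.1.3 Bounding the Regret from Below

Write $\mathrm{Reg}_T^*$ for the minimax regret, and let
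$$
\tilde\psi_i(s)=\max_{j\ge\max\{i,2\}}\min\{s\sigma_j,\ j\sigma_i\}.
$$
In the first family of systems, the even coordinates drive the odd ones. In the second, the first coordinate drives itself.

**Lemma 8.** For $T\ge2$,
$$
\mathrm{Reg}_T^*\gtrsim\sum_{1\le k\le T/2}\ \sum_{i\text{ odd}}\tilde\psi_i^+(\rho^{2k}T).
$$

**Lemma 9.** For $T\ge2$, $\mathrm{Reg}_T^*\gtrsim\sigma_1\log^2(eT)$.

Since $\psi_{i+1}\le\psi_i$,
$$
\Psi(s)\le2\sigma_1\min\{s,1\}+2\sum_{i\text{ odd}}\tilde\psi_i(s).
$$
For $f(s)=\min\{s,1\}$, equation (1) gives $\sum_kf^+(\rho^{2k}T)\lesssim\log^2(eT)$. The two lemmas therefore yield
$$
\mathrm{Reg}_T^*\gtrsim\sum_{1\le k\le T/2}\Psi^+(\rho^{2k}T).
$$
By (2), the omitted terms with $k>T/2$ sum to at most $T\operatorname{tr}\Sigma\sum_{k>T/2}\rho^{2k}\lesssim\operatorname{tr}\Sigma$. This is at most a constant times the term $k=1$. By (1), the full sum has order $\mathfrak R_T(\Sigma)$, which proves Theorem 4. ∎

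## 4 DISCUSSION

For stable systems of unrestricted order, the innovation spectrum determines the minimax cost of learning the Kalman predictor, including its logarithmic factors. Not knowing the covariance costs only a constant factor.

Several questions remain. We have not found the sharp dependence on $\kappa$ and $1-\rho$, and the learner needs valid values of both parameters. Our guarantees are in expectation. Finally, a bound on the state dimension can lower the regret and makes marginal stability tractable. The joint dependence on that dimension and on the spectrum is not addressed here.

## A Proofs for Sections 2.3 and 2.4

**Proof of Lemma 1.** Clipping is the Hilbert–Schmidt projection onto the convex set $\{X:\|X\|\le r\}$. Removing $W_2$ therefore changes the result by at most $\|W_2\|_{\rm HS}$.

By Weyl's inequality, $M+W_1$ has at most $q$ singular values above $r$. Hence $\operatorname{clip}_r(M+W_1)-M$ has rank at most $2q$. Its operator norm is at most $2r$, so its squared Hilbert–Schmidt norm is at most $8qr^2$. The claim follows from $(a+b)^2\le2a^2+2b^2$. ∎

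**Proof of Lemma 2.** For $z=(z_k)_{k\ge0}$, set
$$
\mathbf Gz=\sum_{k\ge0}\rho^{-k/2}G_{k+1}z_k,\qquad(\mathbf Hz)_k=\sum_{l\ge0}\rho^{-l/2}H_lz_{k+l}.
$$
Substitution gives both identities. By the triangle inequality, both norms are at most $\kappa\sum_{k\ge0}\rho^{k/2}=R$. ∎

**Proof of Lemma 3.** Extend $u_1$ to an orthonormal basis. Let $Au_j=\xi_ju_{j+1}$, where the $\xi_j$ are independent uniform signs. Then $y_t=Ay_{t-1}+e_t$. For $t\ge2$, the outputs before time $t$ do not involve $\xi_{t-1}$, whereas
$$
\langle m_t,u_t\rangle=\xi_1\cdots\xi_{t-1}e_{1,1}.
$$
Averaged over the signs, each such round costs at least $\sigma_1$. ∎

## B Proof of Theorem 4

This appendix proves Theorem 7 and Lemmas 8 and 9.

**Proof of Theorem 7.** Put
$$
s_k=R^2n\rho^k,\qquad N(\lambda)=\#\{(k,j):k\ge0,\ j\ge1,\ s_k\sigma_j>\lambda\}.
$$
Since $\|\mathbf H\|\le R$, the operator $\bar V$ has at most $N(\lambda)$ eigenvalues above $\lambda$.

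Write $Y=\mathbf G\Phi+E$, and let $E_i=(e_{t,i})_{t\in I_2}\in\mathbb R^n$ be the $i$th row of $E$, with $E_i=0$ when $\sigma_i=0$. Let $b_0$ be the least integer with $2^{b_0}\ge10\nu$. All pathwise estimates below are on $\mathcal E$.

*Size of the blocks.* By the definition of $P_b$, we have $\Pi_b\Phi(I-P_b)=0$. Together with (3), this gives
$$
\|\Phi(I-P_b)\|^2\le\|(I-\Pi_b)V_2(I-\Pi_b)\|\le4\cdot2^b+5\nu . \tag{5}
$$
Since $Q_b\preceq I-P_{b+1}$, we obtain $r_b^2\le9R^22^b$ for $b\ge b_0$. Also, $\|\mathbf G\Phi Q_b\|\le r_b$ for every $b$.

Each $\operatorname{clip}_{r_b}(YQ_b)$ vanishes on the kernel of $Q_b$. The squared error therefore splits over the projectors $Q_b$ and the remainder $I-\sum_bQ_b$. The blocks with $b<b_0$ and the remainder sum to $I-P_{b_0}$. By (5), the error on each of them has operator norm at most $2R\sqrt{85\nu}$. Their ranks sum to at most $n$, so together they contribute at most $340R^2n\nu$.

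*Noise in the leading blocks.* Fix $b\ge b_0$. For $t\in I_2$, let $z_t=V_1^{-1/2}\Pi_b\phi_t$, where the inverse is taken on the range of $\Pi_b$. On this range $V_1\succeq10\nu$, so (3) gives
$$
\tfrac18\Pi_b\preceq\sum_{t\in I_2}z_t\otimes z_t\preceq5\Pi_b .
$$
The inequality $V_1\preceq2\bar V+\nu$ gives $\operatorname{rank}\Pi_b\le N(2^b/3)$. Consequently,
$$
\|P_bE_i\|^2\le8\Big\|\sum_{t\in I_2}e_{t,i}z_t\Big\|^2,\qquad\sum_{t\in I_2}\|z_t\|^2\le5N(2^b/3).
$$

The vector $z_t$ is determined by the outputs before time $t$. Replace it by zero whenever $\sum_{t'\in I_2,\,t'\le t}\|z_{t'}\|^2>5N(2^b/3)$. This preserves predictability and changes nothing on $\mathcal E$. Orthogonality of martingale increments now gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|P_bE_i\|^2\big]\le40\,\sigma_iN(2^b/3). \tag{6}
$$

*A threshold for each row.* For $i\le n$, let $\lambda_i=\psi_i(s_0)$. Let $b_i$ be the least integer $b\ge b_0$ with $2^b\ge3\lambda_i$. These thresholds are deterministic, and $2^{b_i}\le6\lambda_i+20\nu$.

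In a block $b\ge b_0$, apply Lemma 1 with $M=\mathbf G\Phi Q_b$. Let $W_1$ consist of the rows of $EQ_b$ with $i\le n$ and $b_i>b$, and let $W_2$ consist of the other rows. Summing over these blocks bounds their total squared error by
$$
16\sum_{i\le n}\ \sum_{b_0\le b<b_i}r_b^2+2\sum_{i\le n}\|P_{b_i}E_i\|^2+2\sum_{i>n}\|E_i\|^2 .
$$
The inner sum is at most $9R^22^{b_i}$. Taking expectations and using (6), we find
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\tilde Y-\mathbf G\Phi\|_{\rm HS}^2\big]\lesssim n\nu+n\sum_{i>n}\sigma_i+\sum_{i\le n:\ \sigma_i>0}\big(\lambda_i+\sigma_iN(\lambda_i)\big).
$$
The first two terms are $\lesssim\Psi(n)$ by Lemma 6 and (2). The third is $\lesssim\Psi^+(n)$ by Lemma D.1. ∎

**Proof of Lemma 8.** It suffices to prove the bound for an arbitrary finite set of odd rows $i$ with $\tilde\psi_i\ne0$, because the constants will not depend on that set. For $1\le k\le T/2$, let $J_{ik}$ be the smallest maximizer in the definition of $\tilde\psi_i(\rho^{2k}T)$.

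*The prior.* For each $k$ and each pair of integers $0\le c\le a$, consider the block of $G_k$ with

- the chosen rows $i$ that satisfy $2^a\le J_{ik}<2^{a+1}$ and $i<2^{c+2}$;
- the even columns $j$ that satisfy $2^c\le j<2^{c+1}$ and $\sigma_j>0$.

Fill each nonempty block independently with $\rho^k2^{-a/2}X/31$, where $X$ has the law of Lemma D.2 with $m=2^{c+2}$. Set all other entries to zero.

Each block has norm at most $(9/31)\rho^k2^{-(a-c)/2}$. Blocks with the same value of $a-c$ have disjoint rows and disjoint columns. Hence
$$
\|G_k\|\le\frac9{31}\rho^k\sum_{l\ge0}2^{-l/2}\le\rho^k .
$$
Each $G_k$ reads even coordinates and writes odd ones, so $G_kG_l=0$ and $H_k=G_k$ for $k\ge1$. Thus the prior is supported on $\mathcal M(\Sigma)$, and $y_{t,j}=e_{t,j}$ for even $j$.

Every entry $(i,j)$ with $j$ even and $i/2\le j\le J_{ik}$ belongs to a block of $G_k$. Fix a row $i$, and let $z=(z_{kj})$ be a direction supported on these entries. The scores of different blocks are independent and centered. By Lemma D.2, the Fisher information of the prior in direction $z$ is therefore at most
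$$
\sum_{k,j}\beta_kz_{kj}^2,\qquad\text{where }\beta_k=20\cdot31^2J_{ik}\rho^{-2k}.
$$

*One row in one round.* Fix $t$, and restrict the sums below to $k<t$. Conditional on all even coordinates, the data follow a Gaussian linear model, and $m_{t,i}$ is a linear functional of its parameters.

We use the van Trees inequality (Gill and Levit, 1995). It states that the Bayes squared error for such a functional is at least its squared derivative in direction $z$, divided by the sum of the prior and data Fisher informations in that direction. The required regularity holds because the prior density is Lipschitz and compactly supported. We may let $z$ depend on the even coordinates. Averaging over them with Cauchy–Schwarz gives
$$
\mathbb E(\hat y_{t,i}-m_{t,i})^2\ge
\frac{\big(\mathbb E\sum_{k,j}z_{kj}e_{t-k,j}\big)^2}
{\mathbb E\sum_{k,j}\beta_kz_{kj}^2+\sigma_i^{-1}\sum_{t'<t}\mathbb E\big(\sum_{k,j}z_{kj}e_{t'-k,j}\big)^2}.
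$$

Choose $z_{kj}=d_{kj}e_{t-k,j}$, where $d_{kj}=(\beta_k+t\sigma_j/\sigma_i)^{-1}$. For fixed $t'<t$, the products $e_{t-k,j}e_{t'-k,j}$ are orthogonal in $L^2$, and their second moments are at most $\sigma_j^2$. The denominator is thus at most $\sum d_{kj}\sigma_j$, and the numerator is the square of that sum. It follows that
$$
\mathbb E(\hat y_{t,i}-m_{t,i})^2\ge\sum_{k,j}d_{kj}\sigma_j\gtrsim\frac1t\sum_{k,j}\min\Big\{\frac{t\rho^{2k}\sigma_j}{J_{ik}},\ \sigma_i\Big\}.
$$

Define the quasi-concave function
$$
f_{ik}(s)=\max_{\max\{i,2\}\le j\le J_{ik}}\ j\min\{s\sigma_j/J_{ik},\ \sigma_i\}.
$$
For $j\ge2$, the interval $[j/2,j]$ contains at least $j/8$ even integers, and the corresponding eigenvalues are at least $\sigma_j$. Hence
$$
\mathbb E(\hat y_{t,i}-m_{t,i})^2\gtrsim\sum_{k<t,\ k\le T/2}\frac{f_{ik}(\rho^{2k}t)}t . \tag{7}
$$

*Summing over time.* Fix $i$ and $k$, and abbreviate $f=f_{ik}$, $J=J_{ik}$ and $S=\rho^{2k}T$. The function $g(t)=f(\rho^{2k}t)/t$ is nonincreasing, and $tg(t)$ is nondecreasing. Since $f$ is linear on $(0,1]$, $g$ is constant on $(0,\rho^{-2k}]$. As $k+1\lesssim\rho^{-2k}$, these facts imply $g(t+k+1)\gtrsim g(t)$. Therefore
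$$
\sum_{k<t\le T}g(t)\ge\int_0^{T-k}g(t+k+1)\,dt\gtrsim\int_0^{T/2}g(t)\,dt\ge\tfrac12f^+(S). \tag{8}
$$

It remains to compare $f$ with $\tilde\psi_i$. We claim that
$$
\tilde\psi_i(x^2S)\le2f(xS)\qquad\text{for }0<x\le1. \tag{9}
$$
For $j>J$, we have $\min\{x^2S\sigma_j,j\sigma_i\}\le\tilde\psi_i(S)\le J\sigma_i$ and $\sigma_j\le\sigma_J$. So the maximum defining $\tilde\psi_i(x^2S)$ is attained at some $j\le J$.

If $j\ge xJ$, then (9) follows directly from the definition of $f$. If $j<xJ$, then $J-1$ is an admissible index, and minimality of $J$ gives $(J-1)\sigma_i<\tilde\psi_i(S)\le f(S)$. In that case,
$$
\tilde\psi_i(x^2S)\le j\sigma_i\le xJ\sigma_i\le2xf(S)\le2f(xS).
$$
This proves (9). Integrating it against $dx/x$ gives $\tilde\psi_i^+(S)\le4f^+(S)$. Combining this with (7) and (8), and summing over $i$ and $k$, proves the lemma. ∎

**Proof of Lemma 9.** We use the link between prediction and redundancy (Rissanen, 1984). By scaling, assume $\sigma_1=1$. Take $G_k=g_ku_1\otimes u_1$ with $|g_k|\le(\rho/3)^k$. Then $\sum_k|g_k|\rho^{-k}\le1/2$, and the Neumann series gives $\sum_{k\ge1}\|H_k\|\rho^{-k}\le1$. These systems therefore belong to $\mathcal M(\Sigma)$.

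The other coordinates are independent noise. By Jensen's inequality, it suffices to consider deterministic predictors for the scalar series. The choice $g_1=\pm\rho/3$ costs at least $\rho^2/9$ in round 2, so we may assume that $T$ is large in terms of $\rho$.

Let $h=\lfloor\log T/(8\log(3/\rho))\rfloor$. Let each of $g_1,\dots,g_h$ range over $T^{-1/4}\{1,\dots,\lfloor T^{1/8}\rfloor\}$, and set the later coefficients to zero. This gives $M$ admissible systems, with $\log M\asymp\log^2T$. Denote their densities on $\mathbb R^T$ by $p_g$.

Let $g\ne g'$, and let $k$ be the first lag at which they differ. The innovation in $y_{t-k}$ is independent of all earlier outputs, so
$$
\mathrm{KL}(p_g\|p_{g'})=\frac12\sum_t\mathbb E_g\Big(\sum_l(g_l-g'_l)y_{t-l}\Big)^2\ge\frac{T-h}{2\sqrt T}.
$$
Both laws are centered Gaussian, and their precision matrices have spectra in $[1/4,9/4]$. The eigenvalues $\ell_a$ of one covariance relative to the other thus lie in $[1/9,9]$. Comparing the two summands below on that interval gives
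$$
-\log\int\sqrt{p_gp_{g'}}=\frac12\sum_a\log\frac{1+\ell_a}{2\sqrt{\ell_a}}\gtrsim\frac12\sum_a(\ell_a-1-\log\ell_a)=\mathrm{KL}(p_g\|p_{g'}).
$$
For large $T$, it follows that $\int\sqrt{p_gp_{g'}}\le1/M$.

Let $q$ be the density whose successive conditional laws are $N(\hat y_t,1)$. The regret under $g$ is at least $2\,\mathrm{KL}(p_g\|q)$. The average of this divergence over $g$ is minimized by the mixture $\bar p=M^{-1}\sum_gp_g$. By Jensen's inequality,
$$
\mathrm{KL}(p_g\|\bar p)\ge\log M-2\,\mathbb E_g\log\sum_{g'}\sqrt{p_{g'}/p_g}\ge\log M-2\log2 .
$$
This has order $\log^2T$. ∎

## C Concentration Bounds

We use the following form of Theorem 3.1 of Krahmer et al. (2014).

**Theorem C.1.** Let $\xi$ be a standard Gaussian vector and $\mathcal A$ a bounded set of matrices. Put $d_F=\sup_{B\in\mathcal A}\|B\|_{\rm HS}$ and $d_o=\sup_{B\in\mathcal A}\|B\|$. Let $\gamma=\gamma_2(\mathcal A,\|\cdot\|)$ be Talagrand's functional. There are universal constants $c_1,c_2>0$ such that, for every $x>0$,
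$$
\sup_{B\in\mathcal A}\big|\|B\xi\|^2-\mathbb E\|B\xi\|^2\big|\le c_1\big(\gamma(\gamma+d_F)+d_Fd_o\big)+x
$$
except with probability at most
$$
2\exp\Big(-c_2\min\Big\{\frac{x^2}{d_o^2(\gamma+d_F)^2},\ \frac x{d_o^2}\Big\}\Big).
$$

We also use the fact that, in the Euclidean metric, $\gamma_2$ of an ellipsoid with semiaxes $a_l$ is at most a universal constant times $(\sum_la_l^2)^{1/2}$ (Talagrand, 2014, Chapter 2).

**Proof of Lemma 6.** Let $K\ge1$ be a constant, to be chosen in terms of $\rho$. Set
$$
\mu=\frac{K\Psi(n)}{n^2},\qquad w_{kj}^2=\frac{\rho^k\sigma_j}{\rho^k\sigma_j+\mu}.
$$
For $0<m\le n$, equation (2) gives $\sum_{j>m}\sigma_j\le\Psi(n)/m$. Taking $m=n\rho^{k/2}/\sqrt K$, we obtain
$$
\sum_jw_{kj}^2\le m+\frac{\rho^k\Psi(n)}{m\mu}=2m .
$$
Consequently,
$$
D:=\sum_{k,j}(k+1)^2w_{kj}^2\lesssim n/\sqrt K .
$$

Fix a window $I_p$, and let $\hat\Lambda=n^{-1}\sum_{t\in I_p}\epsilon_t\otimes\epsilon_t$. Write $e_{t,j}=\sqrt{\sigma_j}\,\xi_{t,j}$, with $\xi_{t,j}=0$ for $t\le0$. For a vector $v=(v_{kj})$ supported on a fixed finite index set, define a matrix $B_v$ by
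$$
(B_v\xi)_t=n^{-1/2}\langle(\Lambda+\mu)^{-1/2}v,\epsilon_t\rangle=n^{-1/2}\sum_{k,j}w_{kj}v_{kj}\xi_{t-1-k,j},\qquad t\in I_p .
$$
Then $\|B_v\|_{\rm HS}\le\|v\|$. The part of $B_v$ belonging to a single lag $k$ has orthogonal rows, so
$$
\|B_v\|\le\frac1{\sqrt n}\sum_k\Big(\sum_jw_{kj}^2v_{kj}^2\Big)^{1/2}\le\Big(\frac2n\sum_{k,j}(k+1)^2w_{kj}^2v_{kj}^2\Big)^{1/2}.
$$

Take $\mathcal A=\{B_v:\|v\|\le1\}$. Since $B_v$ is linear in $v$, the ellipsoid bound gives $\gamma+d_o\lesssim\sqrt{D/n}$. Since $\mu\ge\sigma_1/n^2$, we also have
$$
d_o^2\le\frac2n\max_k(k+1)^2\min\{1,n^2\rho^k\}\lesssim\frac{\log^2(en)}n .
$$
Choose $K$ large enough that $\gamma\le1$ and the first term in the bound of Theorem C.1 is at most $1/8$. Apply the theorem with $x=1/8$. The estimates are uniform in the finite index set, so we may let that set increase to all indices. Except with probability $\lesssim n^{-2}$,
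$$
\pm(\hat\Lambda-\mathbb E\hat\Lambda)\preceq\tfrac14(\Lambda+\mu).
$$

The operator $\mathbb E\hat\Lambda$ is block diagonal. Its $k$th block is $(n_k/n)\rho^k\Sigma$, where $\max\{0,n-k-1\}\le n_k\le n$. Thus
$$
\tfrac34\Lambda-\rho^{n/4-1}\sigma_1\preceq\mathbb E\hat\Lambda\preceq\Lambda .
$$
After increasing $K$, we have $\rho^{n/4-1}\sigma_1\le\mu/2$ for every $n$. Hence $\frac12\Lambda-\mu\preceq\hat\Lambda\preceq2\Lambda+\mu$. Finally, $V_p=n\mathbf H\hat\Lambda\mathbf H^*$. Set $\nu=R^2n\mu$ and take a union bound over the four windows. ∎

## D Auxiliary Results

**Lemma D.1.** In the notation of the proof of Theorem 7,
$$
\sum_{i\le n:\ \sigma_i>0}\big(\lambda_i+\sigma_iN(\lambda_i)\big)\lesssim\Psi^+(n).
$$

**Proof.** Fix such an $i$. Since $s_0\ge n\ge i$, we have $\lambda_i\ge i\sigma_i$. Write $N(\lambda_i)=\sum_kJ_k$, where $J_k=\#\{j:s_k\sigma_j>\lambda_i\}$.

Suppose $J_k\ge i$. Then $s_k\sigma_{J_k}>\lambda_i\ge\psi_i(s_k)$, so the definition of $\psi_i$ forces $J_k\sigma_i\le\psi_i(s_k)$.

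For the remaining lags, the sum of the $J_k$ is at most
$$
\sum_{j<i}\#\{k:s_k\sigma_j>i\sigma_i\}\le i\big(1+\#\{k:s_k>i\}\big)+\sum_{j<i}\frac{\log(\sigma_j/\sigma_i)}{\log(1/\rho)} .
$$
We have $\psi_i(s_k)\ge i\sigma_i$ whenever $s_k\ge i$. Multiplied by $\sigma_i$, the first term on the right is therefore at most $2\sum_k\psi_i(s_k)$.

For the second term, the inequality $\log x\le x$ gives
$$
\sigma_i\log(\sigma_j/\sigma_i)\le\sigma_jj^2/i^2+2\sigma_i\log(i/j).
$$
Sum over $j<i\le n$, using $\sum_{i>j}i^{-2}\le1/j$ and $\sum_{j<i}\log(i/j)\le i$. The result is at most $3\sum_{i\le n}i\sigma_i\le3\Psi(n)$.

The whole expression is thus $\lesssim\sum_k\Psi(s_k)$, and (1) completes the proof. ∎

**Lemma D.2.** For $p,q\le m$, there is a Lipschitz probability density $\pi$ on $p\times q$ matrices that is supported on $\{\|X\|\le4\sqrt m+1\}$. Its Fisher information in any direction $Z$ is at most $20\|Z\|_{\rm HS}^2$.

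**Proof.** Let $\pi_0$ be the standard Gaussian density, and put
$$
\chi(X)=\min\{1,(4\sqrt m+1-\|X\|)_+\},\qquad\pi=\chi^2\pi_0\Big/\int\chi^2\pi_0 .
$$
Under $\pi_0$, we have $\mathbb E\|X\|\le\sqrt p+\sqrt q$ (Davidson and Szarek, 2001). Markov's inequality gives $\int\chi^2\pi_0\ge1/2$. Since $\chi$ is 1-Lipschitz,
$$
4\int(\partial_Z\sqrt\pi)^2\le8\int\big(\partial_Z\chi-\tfrac12\chi\langle Z,X\rangle_{\rm HS}\big)^2\pi_0\le20\|Z\|_{\rm HS}^2 .\qquad∎
$$

**Proof of Corollary 4.1.** Let $\sigma_j=j^{-\alpha}$ and $s\ge1$. For $i>s$, we have $\psi_i(s)=si^{-\alpha}$. For $i\le s$, the two terms defining $\psi_i$ balance at $j=(si^\alpha)^{1/(\alpha+1)}\ge i$. Hence
$$
\Psi(s)\asymp s^{1/(\alpha+1)}\sum_{i\le s}i^{-\alpha^2/(\alpha+1)}+s^{2-\alpha}.
$$
The exponent $\alpha^2/(\alpha+1)$ crosses 1 at $\alpha=\varphi$. This gives the first three rates for $\Psi(T)$, and in each case $\mathfrak R_T\asymp\Psi(T)$.

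For $\sigma_j=e^{-aj}$ and $s\ge2$, we have $\psi_i(s)\lesssim\sigma_i(i+\log s)$ and $\psi_1(s)\gtrsim\log s$. Thus $\Psi(s)\asymp\log s$, and two integrations give $\log^3T$.

For $\Sigma=I_d$, we have $\Psi(s)=d\min\{s,d\}$. Hence $\mathfrak R_T=dT$ for $T\le d$. For $T>d$, it equals $d^2(1+\ell+\ell^2/2)$ with $\ell=\log(T/d)$. ∎

**Proof of Proposition 5.** Constants in this proof may also depend on $\alpha$. The ridge objective separates over the rows of $G$.

*Case $\lambda\ge1$.* Take $G_1=(\rho/2)I$. Comparing row $i$ of $\hat G$ with the zero row gives
$$
\mathbb E\hat G_{ii}^2\le\sum_{t\le n}\mathbb Ey_{t+1,i}^2\le2n\sigma_i .
$$
Whenever $n\sigma_i\le\rho^2/32$, it follows that $\mathbb E(\hat G_{ii}-\rho/2)^2\ge\rho^2/16$. Multiplying by $\sigma_i$ and summing over these $i$ gives a risk $\gtrsim n^{1/\alpha-1}$.

*Case $\lambda<1$.* Take $G_1=0$, and let $g$ be the first row of $\hat G$. Put
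$$
x_j=(e_{t,j})_{t\le n},\qquad x'=(e_{t+1,1})_{t\le n},\qquad K=\sum_{j\ge2}x_jx_j^\top .
$$
The normal equations give $(\sqrt{\sigma_j}\,g_j)_{j\ge2}=W(x'-g_1x_1)$, where $W$ has rows $W_j=\sqrt{\sigma_j}(K+\lambda)^{-1}x_j$. The operator $W$ is independent of $(x',x_1)$. Put $s=\|W\|_{\rm HS}$.

Condition on $W$. By the Paley–Zygmund inequality, $\|Wx'\|\ge s/2$ with probability at least $3/16$. By Markov's inequality, $\|Wx_1\|\le4s$ with probability at least $15/16$. When both hold, either $|g_1|\ge1/16$ or $\|W(x'-g_1x_1)\|\ge s/4$. The risk is therefore $\gtrsim\mathbb E\min\{1,s^2\}$.

Let $v_j=x_j/\|x_j\|$. Jensen's inequality gives
$$
\|W_j\|\ge\frac{\sqrt{\sigma_j}\,\|x_j\|}{v_j^\top Kv_j+1}.
$$
Moreover, $\mathbb E\,v_j^\top Kv_j\le n\sigma_j+\operatorname{tr}\Sigma$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/24$ we have both
$$
\|x_j\|^2\ge n\sigma_j/2\qquad\text{and}\qquad v_j^\top Kv_j\le24(n\sigma_j+\operatorname{tr}\Sigma).
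$$
For $2\le j\le1+\lfloor n^{1/\alpha}\rfloor$, we have $n\sigma_j\gtrsim1$, so this event implies $\|W_j\|^2\gtrsim1/n$. There are at most $n$ such indices. Summing over them gives
$$
\mathbb E\min\{1,s^2\}\ge\sum_j\mathbb E\min\{1/n,\|W_j\|^2\}\gtrsim n^{1/\alpha-1}.\qquad∎
$$
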